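# A Short Proof of Stationarity for Evolution Strategies with Sufficient Decrease and Dense Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diouane, Gratton, and Vicente equipped a class of evolution strategies (ES's) with three alternative sufficient decrease tests. They proved Clarke stationarity for the limit of any convergent subsequence of unsuccessful iterates with vanishing step sizes. The assumptions are that the objective function is Lipschitz continuous near this limit, that the tested directions stay away from zero, and that their normalized limit points are dense in the unit sphere.

We give a shorter, self-contained proof that treats the three tests at once. It consists of one invariant of the algorithm and one Lipschitz estimate, and it uses nothing about the Clarke derivative beyond its definition. The invariant also shows that such a subsequence exists when the function is bounded below and the iterates are bounded. The directions in the density assumption are indexed by the rank of their offspring, as in the original proof. An example shows that indexing them by order of generation would make the result false.

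**Keywords:** Evolution strategy, global convergence, sufficient decrease, Clarke stationarity.

## 1 Introduction

An evolution strategy for minimizing $f:\mathbb{R}^n\to\mathbb{R}$ samples offspring around a current point, keeps the best of them as parents, and moves to a weighted mean of these parents. Diouane, Gratton, and Vicente [7] proposed to accept such a move only after a sufficient decrease test, and to shorten the step otherwise. The test compares two means (version mean/mean), two worst parents (max/max), or the new worst parent with the current mean (max/mean). Their main result, Theorems 4.1 and 4.2 of [7], gives Clarke stationarity for all three versions under Lipschitz continuity and assumptions on the directions, recalled in Corollary 3.1 below.

The analysis in [7] comes from direct search. It relies on the refining subsequences and refining directions of Audet and Dennis [1, 2], combined with a forcing function [11] in the manner of Vicente and Custódio [12] (see [8] for a survey). One extracts a further subsequence along which the directions converge, estimates a remainder, and finishes by quoting the continuity of the Clarke derivative in its second argument [4]. The max/max version also requires a return to the last successful iteration, with a separate case when there is none.

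The later analysis of Diouane [6] follows the same scheme for tests on the mean. The most compact form of the limit argument known to us is that of Berahas, Sohab, and Vicente [3, Theorem 3.2], for direct search. It keeps both the second subsequence and the appeal to continuity, and it does not deal with tests on the worst parent.

We shorten the proof in two ways. First, in every version the reference value of the test is at least $f(x_k)$, where $x_k$ is the current mean. Recording this as an invariant removes the return to earlier iterations and the need to analyze each version separately. Second, we estimate the difference quotient along an *arbitrary* unit vector, instead of along a limit direction. One inequality then gives both the directional result and stationarity, with no second subsequence and no continuity theorem.

The ingredients are not new. The Lipschitz comparison of two difference quotients is the one used in [2, 3, 7, 12]. Reference values that dominate $f(x_k)$ are the basic device of nonmonotone methods, in line search [9] and in direct search [5]. Our invariant is also what the backward argument of [7] recovers at each unsuccessful iteration. Our contribution is to arrange these ingredients so that the remaining steps become unnecessary.

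Section 2 states the algorithm and writes its three tests in a common form. Section 3 contains the proof and a discussion of the density assumption, and Section 4 concludes.

## 2 A Class of ES's with Sufficient Decrease

Let $S$ be the set of vectors in $\mathbb{R}^\mu$ with nonnegative entries summing to one. Let $\rho:(0,\infty)\to(0,\infty)$ be a forcing function, meaning that $\rho$ is nondecreasing and $\rho(t)/t\to0$ as $t\downarrow0$. The three tests of [7] differ only in the *tested point* $p_k$ and the *reference point* $q_k$:

| Version | $p_k$ | $q_k$ |
|---|---|---|
| mean/mean | $x_{k+1}^{trial}$ | $x_k$ |
| max/max | $\tilde y_{k+1}^{\mu}$ | $x_k^{\mu}$ |
| max/mean | $\tilde y_{k+1}^{\mu}$ | $x_k$ |

With this notation, Algorithm 3.1 of [7] reads as follows.

**Algorithm 2.1 ES's with Sufficient Decrease**

**Initialization:** Fix integers $\lambda\ge\mu\ge1$ and constants $0<\beta_1\le\beta_2<1$ and $0<d_{\min}<d_{\max}$. Take $x_0\in\mathbb{R}^n$ and $\sigma_0>0$, and put $x_0^\mu=x_0$.

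**For $k=0,1,2,\dots$:**

**1. Offspring:** Sample directions with $d_{\min}\le\|d_k^i\|\le d_{\max}$, and form $y_{k+1}^i=x_k+\sigma_kd_k^i$ for $i=1,\dots,\lambda$.

**2. Selection:** Sort the offspring, together with their directions, as $\tilde y_{k+1}^i=x_k+\sigma_k\tilde d_k^i$ with $f(\tilde y_{k+1}^1)\le\dots\le f(\tilde y_{k+1}^\lambda)$. For weights $(\omega_k^1,\dots,\omega_k^\mu)\in S$, put

$$x_{k+1}^{trial}=\sum_{i=1}^\mu\omega_k^i\tilde y_{k+1}^i=x_k+\sigma_ka_k,\qquad\text{where } a_k=\sum_{i=1}^\mu\omega_k^i\tilde d_k^i .$$

In versions max/max and max/mean, the weights are required to satisfy

$$f(x_{k+1}^{trial})\le\sum_{i=1}^\mu\omega_k^if(\tilde y_{k+1}^i).\tag{1}$$

**3. Test:** The iteration is *successful* if

$$f(p_k)\le f(q_k)-\rho(\sigma_k).\tag{2}$$

In that case, put $x_{k+1}=x_{k+1}^{trial}$ and $x_{k+1}^\mu=\tilde y_{k+1}^\mu$, and take any $\sigma_{k+1}\ge\sigma_k$. Otherwise, put $x_{k+1}=x_k$ and $x_{k+1}^\mu=x_k^\mu$, and take $\sigma_{k+1}\in[\beta_1\sigma_k,\beta_2\sigma_k]$.

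**4. Updates:** Adapt the sampling distribution, the weights, and any internal ES parameters by any rule.

All results below concern an arbitrary infinite run of this algorithm, so probability plays no role.

In [7] the directions carry no tilde after sorting. The proof of Theorem 4.1 there writes the trial point as $x_k+\sigma_k\sum_i\omega_k^id_k^i$, so the sorted directions are meant. We keep the two labelings apart and return to this point in Example 3.1.

## 3 Convergence

We begin with the invariant.

**Lemma 3.1** *In every version, $f(x_k)\le f(q_k)$ for all $k$. If iteration $k$ is successful, then $f(q_{k+1})\le f(q_k)-\rho(\sigma_k)$.*

**Proof.** We have $f(x_{k+1}^{trial})\le f(p_k)$. Indeed, either the two points coincide, or (1) holds and its right-hand side is at most $f(\tilde y_{k+1}^\mu)$. After a success, $x_{k+1}=x_{k+1}^{trial}$ and $q_{k+1}$ is either $x_{k+1}^{trial}$ or $p_k$, so

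$$f(x_{k+1})\le f(q_{k+1})\le f(p_k)\le f(q_k)-\rho(\sigma_k).$$

Both claims follow, since $q_0=x_0$ and an unsuccessful iteration moves neither $x_k$ nor $q_k$. ■

Following [1], we call an infinite set $K$ of unsuccessful iterations a *refining subsequence with limit $x_*$* if $\sigma_k\to0$ and $x_k\to x_*$ along $K$. The next lemma contains Lemmas 4.1 and 4.2 of [7]. Its only role is to show that refining subsequences exist.

**Lemma 3.2** *If $f$ is bounded below, then $\sigma_k\to0$ along some infinite set of unsuccessful iterations. If $\{x_k\}$ is also bounded, a refining subsequence exists.*

**Proof.** If the first claim fails, there is an $s>0$ such that $\sigma_k\ge s$ at every unsuccessful iteration. By induction, $\sigma_k\ge\tau:=\min\{\sigma_0,\beta_1s\}$ for all $k$. By Lemma 3.1, each success lowers $f(q_k)$ by at least $\rho(\tau)>0$, and the other iterations leave it unchanged. Hence there are finitely many successes. Then $\sigma_{k+1}\le\beta_2\sigma_k$ for all large $k$, contradicting $\sigma_k\ge\tau$. The second claim follows by compactness. ■

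For $f$ Lipschitz continuous near $x_*$, the Clarke derivative [4] is

$$f^\circ(x_*;d)=\limsup_{x\to x_*,\ t\downarrow0}\frac{f(x+td)-f(x)}{t},$$

and $x_*$ is *Clarke stationary* if $f^\circ(x_*;d)\ge0$ for all $d\in\mathbb{R}^n$. Rescaling $t$ shows that it suffices to check unit vectors $d$.

**Theorem 3.1** *Consider any version of Algorithm 2.1. Let $K$ be a refining subsequence with limit $x_*$, and let $f$ be Lipschitz continuous near $x_*$ with constant $\nu$. Let $\{v_k\}_K$ be bounded, bounded away from zero, and such that*

$$f(x_k+\sigma_kv_k)\ge f(p_k),\qquad k\in K.\tag{3}$$

*Let $L$ be the set of limit points of $\{v_k/\|v_k\|\}_K$. Then, for every unit vector $d$,*

$$f^\circ(x_*;d)\ge-\nu\operatorname{dist}(d,L).\tag{4}$$

*In particular, $f^\circ(x_*;d)\ge0$ for $d\in L$, and $x_*$ is Clarke stationary if $L$ is dense in the unit sphere.*

**Proof.** Put $u_k=v_k/\|v_k\|$ and $t_k=\sigma_k\|v_k\|$. By the bounds on $v_k$, both $t_k$ and $\rho(\sigma_k)/t_k$ tend to zero along $K$. For $k\in K$, condition (3), the failure of (2), and Lemma 3.1 give

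$$f(x_k+t_ku_k)\ge f(p_k)>f(q_k)-\rho(\sigma_k)\ge f(x_k)-\rho(\sigma_k).$$

For large $k\in K$, Lipschitz continuity lets us replace $u_k$ by $d$ on the left at a cost of at most $\nu t_k\|u_k-d\|$. Thus

$$\frac{f(x_k+t_kd)-f(x_k)}{t_k}>-\frac{\rho(\sigma_k)}{t_k}-\nu\|u_k-d\|.$$

Take upper limits along $K$. The left side gives at most $f^\circ(x_*;d)$, by definition. The right side gives $-\nu\liminf_{k\in K}\|u_k-d\|=-\nu\operatorname{dist}(d,L)$. ■

The two theorems of [7] are obtained by choosing $v_k$.

**Corollary 3.1 (Theorems 4.1 and 4.2 of [7])** *Let $K$ be a refining subsequence with limit $x_*$, and let $f$ be Lipschitz continuous near $x_*$.*

*(i) In version mean/mean, assume that $\|a_k\|$ is bounded away from zero for large $k\in K$. Then $f^\circ(x_*;d)\ge0$ for every limit point $d$ of $\{a_k/\|a_k\|\}_K$. If these limit points are dense in the unit sphere, then $x_*$ is Clarke stationary.*

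*(ii) In versions max/max and max/mean, let $i_k\in\operatorname{argmax}_{1\le i\le\mu}f(\tilde y_{k+1}^i)$. Then $f^\circ(x_*;d)\ge0$ for every limit point $d$ of $\{\tilde d_k^{i_k}/\|\tilde d_k^{i_k}\|\}_K$. This also holds with all tildes removed.*

*(iii) In versions max/max and max/mean, if the limit points of $\{\tilde d_k^\mu/\|\tilde d_k^\mu\|\}_K$ are dense in the unit sphere, then $x_*$ is Clarke stationary.*

**Proof.** For (i), discard finitely many indices and take $v_k=a_k$. Then $x_k+\sigma_kv_k=p_k$ and $\|v_k\|\le d_{\max}$. For (ii) and (iii), take $v_k=\tilde d_k^{i_k}$, $d_k^{i_k}$, or $\tilde d_k^\mu$, whose norms lie in $[d_{\min},d_{\max}]$. Condition (3) holds because the largest of any $\mu$ offspring values is at least the $\mu$-th smallest one, which is $f(p_k)$. ■

Part (iii) asks for density only for the index $\mu$, whereas [7] assumes it for each of $1,\dots,\mu$. When $f$ is strictly differentiable at $x_*$, we have $f^\circ(x_*;d)=\langle\nabla f(x_*),d\rangle$, and stationarity means $\nabla f(x_*)=0$.

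The density assumptions in (i) and (iii) concern the directions *after selection*. Reading the statements of [7] with the directions in order of generation would give false results, as we now show.

**Example 3.1** Let $f(x)=\|x\|^2$, $x_0\neq0$, $\lambda=\mu=2$, and $(\omega_k^1,\omega_k^2)=(0,1)$. Take $d_k^1=w_k$ and $d_k^2=-w_k$, where $\{w_k\}$ is a sequence of unit vectors having every unit vector as a limit point. In all three versions $p_k=x_{k+1}^{trial}=\tilde y_{k+1}^2$, and (1) holds with equality. As long as $x_k=q_k=x_0$,

$$f(p_k)=\max_{\pm}\|x_0\pm\sigma_kw_k\|^2\ge\|x_0\|^2+\sigma_k^2>f(q_k).$$

Hence every iteration is unsuccessful, and the whole run is a refining subsequence whose limit $x_0$ is not stationary. Yet $\{d_k^1\}$, $\{d_k^2\}$, and $\{\omega_k^1d_k^1+\omega_k^2d_k^2\}$ are sequences of unit vectors with dense sets of limit points. In the two max versions the example works with any weights, since $f$ is convex.

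As in the theorems of [7], density along $K$ is an assumption here, and we do not claim that random sampling guarantees it. For the related method of probabilistic direct search, Huang and Zhang [10] show that using too few random directions per iteration leads to failure with positive probability on convex problems.

## 4 Conclusions

The stationarity theorems of [7] follow from two facts. The reference value never falls below $f(x_k)$, so a failed test rules out sufficient decrease from $x_k$ along the tested direction. Lipschitz continuity then transfers this information to any other direction, with a loss proportional to the distance between the two. The three versions enter only through the table in Section 2, and the weight condition (1) is used once, to obtain $f(x_{k+1}^{trial})\le f(p_k)$.

Estimate (4) does not itself require density. For a given ES, what remains to be studied is how much of the unit sphere the selected directions cover along a refining subsequence.

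## References

[1] C. Audet and J. E. Dennis Jr. Analysis of generalized pattern searches. *SIAM J. Optim.*, 13:889–903, 2002.

[2] C. Audet and J. E. Dennis Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optim.*, 17:188–217, 2006.

[3] A. S. Berahas, O. Sohab, and L. N. Vicente. Full-low evaluation methods for derivative-free optimization. arXiv:2107.11908, version of October 2022.

[4] F. H. Clarke. *Optimization and Nonsmooth Analysis*. John Wiley & Sons, New York, 1983.

[5] A. Ding, T. H. Tran, and L. N. Vicente. Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. arXiv:2609.11567, 2026.

[6] Y. Diouane. A merit function approach for evolution strategies. arXiv:1804.11111, 2018.

[7] Y. Diouane, S. Gratton, and L. N. Vicente. Globally convergent evolution strategies. *Math. Program.*, 152:467–490, 2015. Statement numbers refer to the version of July 9, 2014.

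[8] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro. Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms. arXiv:2403.05322.

[9] L. Grippo, F. Lampariello, and S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.*, 23:707–716, 1986.

[10] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.

[11] T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: New perspectives on some classical and modern methods. *SIAM Rev.*, 45:385–482, 2003.

[12] L. N. Vicente and A. L. Custódio. Analysis of direct searches for discontinuous functions. *Math. Program.*, 133:299–325, 2012.
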